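# The Exact Competitive Ratio of the Secretary Problem against a Tightly Constrained Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

In the constrained adversary model of Jiang, Lu, Tang and Zhang (2021), a secretary algorithm is promised that the largest value lies in $[1,\Delta]$. They left open the optimal competitive ratio for fixed $\Delta$. We prove an explicit upper bound for every $\Delta>1$ and give an algorithm that attains it exactly whenever $\Delta\le1.01$. For every $\Delta$, the bound is also exact under the stronger promise that the largest value is either $1$ or $\Delta$. It follows that the optimal ratio for $\Delta=1+\varepsilon$ is $1-\varepsilon+(2+o(1))\varepsilon^{3/2}$ as $\varepsilon\to0$. The time-dependent threshold algorithms of Jiang et al. miss the $\varepsilon^{3/2}$ term entirely. At $\Delta=1.5$, their guarantee of $0.7786$ cannot be raised to $0.852$ by any algorithm.

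## 1. Introduction

Two common assumptions soften the worst-case analysis of online selection. One is that items arrive in random order. The other is that the algorithm has a prediction about the input.

Jiang et al. (2021) studied both against a *constrained adversary*, whose largest value must lie in a known interval $[1,\Delta]$. For adversarial order, they proved that the optimal ratio is $1/(1+\ln\Delta)$. For random order, they proposed accepting the first best-so-far item that clears a time-dependent threshold, and they optimized the threshold numerically. They asked for the tight ratio at each fixed $\Delta$. To our knowledge, it has not been determined for any finite $\Delta>1$.

This paper determines it for every $\Delta\le1.01$ and bounds it from above for all $\Delta$. The optimal algorithm never checks whether an item is the best so far. Instead, it counts the items that have fallen in the interval.

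### 1.1. Our Model and Contributions

Let $\Gamma^*(\Delta)$ be the optimal ratio in random order. For $\delta\in(0,1)$, define

$$R_0(t)=1,\qquad R_j(t)=\min\Big\{\delta,\ j\int_0^tR_{j-1}(u)\,du\Big\},$$

$$g_n(\delta)=\sum_{j=0}^{n-1}\binom{n-1}{j}\int_0^1(1-t)^{n-1-j}R_j(t)\,dt,\qquad g(\delta)=\inf_{n\ge1}g_n(\delta).$$

Let $\delta_\Delta$ be the unique solution of

$$\delta=(1-1/\Delta)\,(1-g(\delta)).\tag{1}$$

**Hardness.** In Section 3, we prove that $\Gamma^*(\Delta)\le1-\delta_\Delta$ for every $\Delta>1$. The hard instances use only the values $0$, $1$ and $\Delta$. The bound is exact for the *two-point prediction* $\mathrm{OPT}\in\{1,\Delta\}$.

| $\Delta$ | Adversarial order | Random order (Jiang et al.) | Our upper bound |
|---|---|---|---|
| 1.5 | 0.7115 | 0.7786 | 0.852 |
| 3 | 0.4765 | 0.6304 | 0.773 |

*Table 1. Room for improvement in random order.*

**The Exact Ratio.** In Section 4, we prove our main result:

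$$\Gamma^*(\Delta)=1-\delta_\Delta\qquad\text{for all }1<\Delta\le1.01.$$

In this range, values inside the interval are of no use to the adversary. This is special to random order. In adversarial order, the two-point ratio $1/(2-1/\Delta)$ (cf. Ball & Queyranne, 2009) exceeds the interval ratio for every $\Delta>1$.

**Consequences.** In Section 5, we show that random order improves the optimal ratio by $(2+o(1))\varepsilon^{3/2}$ as $\varepsilon=\Delta-1\to0$. Time-dependent thresholds gain only $O(\varepsilon^2\log(1/\varepsilon))$, and they are strictly suboptimal throughout $(1,1.01]$. We also show that $\Gamma^*$ is non-analytic at infinitely many points accumulating at $1$.

### 1.2. Related Work

**Algorithms with Predictions.** Antoniadis et al. (2020) and Balkanski et al. (2026) study secretary algorithms with an untrusted prediction of the maximum, and trade consistency against robustness. Our prediction is trusted but imprecise. We borrow the use of a random value threshold from El-Yaniv et al. (2001) and Jiang et al. (2021).

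**Secretary Problem.** Mahdian et al. (2026) minimize additive regret for values in $[0,1]$ and place the optimum between $0.152$ and $0.190$. Gravin et al. (2022) construct instances with a large finite range on which numerical values give almost no advantage over ranks.

**Unknown Numbers of Arrivals.** The time thresholds in Section 3 are due to Dalal and Mallows (1992), who used them to decide when to stop testing software. They established their monotonicity and an optimality property. We prove the facts we need in Lemmas 3.1 and 3.2, without claiming novelty for those lemmas. Wästlund (2011) studies the related game of selecting the last of an adversarial number of arrivals.

## 2. Preliminaries

An instance consists of $N$ nonnegative values with maximum $\mathrm{OPT}\in[1,\Delta]$. Values may repeat and may lie below $1$. They arrive in uniformly random order. The algorithm knows $N$ and $\Delta$, may randomize, and irrevocably accepts at most one item on its arrival. We write

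$$\Gamma^*(\Delta)=\sup_{\mathrm{ALG}}\ \inf_I\ \mathbb E[\mathrm{ALG}(I)]/\mathrm{OPT}(I),$$

where $I$ ranges over instances of all sizes. By assigning $N$ sorted uniform samples to the arrivals, an algorithm can give the items independent uniform arrival times in $[0,1]$.

A *blind rule* is a possibly randomized stopping rule that sees only such arrival times and does not know the number of items. It *fails* if it accepts nothing. Its stopping time is $\tau$, with $\tau=1$ on failure. Whenever $\delta$ is fixed, we write $\Gamma=1-\delta$.

## 3. Single Item: Two-point Predictions

An algorithm that has seen only ones must usually accept one of them, since nothing better may exist. It should do so as late as possible, since $\Delta$ may still arrive. We first determine how long it can wait.

**Lemma 3.1.** *Suppose a blind rule fails with probability at most $\delta$ on $j$ items, for each $1\le j\le n-1$. Then $\mathbb E[\tau]\le g_n(\delta)$ on $n-1$ items.*

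*Proof.* Let $\tilde R_j(t)$ be the probability that, given exactly $j$ items, all arrive by time $t$ and are rejected. For $1\le j\le n-1$, we have $\tilde R_j\le\delta$. Conditioning on the last arrival gives $\tilde R_j(t)\le j\int_0^t\tilde R_{j-1}$. Hence $\tilde R_j\le R_j$ by induction. On $n-1$ items, for $t<1$,

$$\Pr[\tau>t]=\sum_{j=0}^{n-1}\binom{n-1}{j}(1-t)^{n-1-j}\tilde R_j(t).$$

Integrating proves the claim. □

**The Counting Rule.** Given thresholds $t_1,t_2,\dots$, the *counting rule* accepts the $j$-th arrival if its time is at least $t_j$.

**Lemma 3.2.** *There are thresholds $\delta=t_1<t_2<\dots<1$ for which the counting rule fails with probability exactly $\delta$ on any positive number of items, and has $\mathbb E[\tau]=g_n(\delta)$ on $n-1$ items for every $n$. Moreover, $t_2=(1+\delta)/2$ and $t_j\ge j^{-1/(j-1)}$ for $j\ge2$.*

*Proof.* We choose $t_j$ inductively so that $j\int_0^{t_j}R_{j-1}=\delta$. This ensures

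$$\tilde R_j(t)=j\int_0^{\min(t,t_j)}R_{j-1}=R_j(t),$$

which gives both the failure probability and the value of $\mathbb E[\tau]$. Suppose $t_1<\dots<t_j<1$ have been chosen.

For $t\le t_j$, the number $R_j(t)/j!$ is the volume of

$$\{u:\ 0\le u_1\le\dots\le u_j\le t,\ \ u_i\le t_i\text{ for all }i\}.$$

These constraints are jointly linear in $(u,t)$, so $R_j^{1/j}$ is concave on $[0,t_j]$ by the Brunn–Minkowski inequality. At $t_j$, the function $R_j$ has value $\delta$ and left derivative $jR_{j-1}(t_j)\ge j\delta$. The tangent bound therefore gives $R_j(t)\le\delta(1-t_j+t)^j$, and so $(j+1)\int_0^{t_j}R_j<\delta$.

On the other hand, $(j+1)\int_0^1R_j$ is the probability that the first $j$ of $j+1$ arrivals are rejected. Adding an item only moves order statistics earlier. So this event occurs whenever items $1,\dots,j$ alone would all be rejected, which has probability $\delta$. It also occurs in the disjoint case where item $1$ arrives after $t_j$ and all others arrive before $t_1$. Its probability thus exceeds $\delta$, and a suitable $t_{j+1}\in(t_j,1)$ exists.

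The value of $t_2$ follows by integration. Failure on $j$ items requires one arrival before $\delta$ and all others before $t_j$, so $\delta\le j\delta t_j^{j-1}$. □

From now on the counting rule uses these thresholds. When it runs on $n$ items, let $\nu$ be the position of the accepted arrival, with $\nu=n$ on failure.

**Lemma 3.3.** *For $n\ge2$,*

$$g_n=\frac{\mathbb E[\nu]}n=\delta+\frac\Gamma n+c_n(1-\Gamma^{n-1}),$$

*where $\Gamma/2\le c_2\le c_3\le\dots\le\Gamma$. As $n\to\infty$, $\Gamma-c_n\to0$ uniformly in $\delta$.*

*Proof.* Run the rule on $n-1$ items. Let $m$ be the least $j$ such that fewer than $j$ items arrive before $t_j$. This is the accepted position, or $n$ on failure.

Insert one more item at a uniform time $U$. The rule reaches it exactly when $U<\tau$, so $g_n=\mathbb E[\nu]/n$ by symmetry.

If $t_m<U<\tau$, the new item is the $m$-th arrival and is accepted. If $U<t_m$, it is rejected: either its position is $m$, or its position is $j<m$ and it precedes the original $j$-th arrival, which came before $t_j$. By symmetry, the new item is accepted with probability $\Gamma/n$. Hence

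$$g_n=\Gamma/n+\mathbb E[t_m].$$

Since $\Pr[m\ge2]=1-\Gamma^{n-1}$, the formula holds with $c_n=\mathbb E[t_m-\delta\mid m\ge2]\in[\Gamma/2,\Gamma]$.

Given $m\ge2$, the number of arrivals before $\delta$ is $\mathrm{Bin}(n-1,\delta)$ conditioned to be positive. Its likelihood ratios are monotone, so it increases stochastically with $n$. We can therefore couple the conditional experiments so that increasing $n$ only adds an item and moves items earlier. Neither operation decreases $m$, so $c_n$ is nondecreasing.

Finally, an item arriving after $\delta$ precedes $t_2$ with probability $1/2$. Given $m\ge2$, the index $m$ exceeds the number of arrivals before $t_2$, so it stochastically dominates $\mathrm{Bin}(n-1,1/2)$. The limit follows from $t_j\ge j^{-1/(j-1)}$. □

In particular, $g_n\to1$ and $g_2<1$, so the infimum defining $g$ is attained. Also $g\le1/n+n\delta$ for every $n$, so $g(\delta)\to0$ as $\delta\to0$. By induction, each $R_j(t)$ is concave and nondecreasing in $\delta$. The same holds for $g_n$ and $g$, which are therefore continuous on $(0,1)$. Thus (1) has a unique solution.

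**Optimality.** We now pass from blind rules to arbitrary algorithms.

**Theorem 3.1.** *For every $\Delta>1$, the optimal ratio under the promise $\mathrm{OPT}\in\{1,\Delta\}$ is $1-\delta_\Delta$. In particular, $\Gamma^*(\Delta)\le1-\delta_\Delta$.*

*Proof.* To attain the ratio, accept $\Delta$ on sight and run the counting rule with $\delta=\delta_\Delta$ on the ones. If $\mathrm{OPT}=1$, the expected reward is $1-\delta$. Otherwise, the algorithm gets $\Delta$ with probability at least $g(\delta)$ and gets $1$ in the remaining cases. By (1), the ratio is at least $1-\delta$.

Conversely, suppose ALG is $(1-\delta)$-competitive, where $0<\delta<1$. Fix $n\ge2$ and a large $N$, and let $\eta=n^2/N$. Build a blind rule by dividing $[0,1]$ into $N$ equal slots. Feed ALG a one at the first arrival in a slot, and a zero when a slot ends empty. Stop when ALG accepts a one.

Up to $n$ items occupy distinct slots with probability at least $1-\eta$, and conditionally their positions are uniform. ALG is $(1-\delta)$-competitive on $j$ ones padded with zeros. The blind rule therefore fails with probability at most $\delta+\eta$ for each $1\le j\le n-1$.

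Now take $n-1$ ones, one $\Delta$, and $N-n$ zeros. Give $\Delta$ an independent uniform time $U$. If the slots are distinct and $\tau<U$, then ALG accepts a one. By Lemma 3.1,

$$\delta\ge(1-1/\Delta)\big(1-g_n(\delta+\eta)-\eta\big).$$

Let $N\to\infty$ and optimize over $n$. We obtain $\delta\ge(1-1/\Delta)(1-g(\delta))$, so $\delta\ge\delta_\Delta$. □

**Numerical Values.** The counting rule stops at position $j\ge2$ exactly when some $j-1$ items alone would all be rejected and the rest arrive after $t_j$. Summing over positions, for $n\ge2$,

$$\Gamma=\Gamma^{n-1}+\delta\sum_{j=2}^{n-1}\binom{n-1}{j-1}(1-t_j)^{n-j},$$

$$1-g_n=\frac{n-1}n\Gamma^n+\delta\sum_{j=2}^{n-1}\binom{n-1}{j-1}\frac{n-j}{n-j+1}(1-t_j)^{n-j+1}.$$

The first identity determines the $t_j$ successively as polynomials in $\delta$; for example, $1-t_3=\Gamma/3+\Gamma^2/12$. By the second, each $g_n$ is a polynomial too. Substitution gives

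$$1-g_4(0.148)>0.4444>3\cdot0.148,\qquad 1-g_3(0.227)>0.3418>1.5\cdot0.227.$$

Hence $\delta_{1.5}>0.148$ and $\delta_3>0.227$, as in Table 1.

## 4. Single Item: Interval Predictions

We now allow all values in the interval. Fix $1<\Delta\le1.01$ and write $\varepsilon=\Delta-1$, $\delta=\delta_\Delta$ and $g=g(\delta)$. Equation (1) is equivalent to $\Gamma\varepsilon=\delta+\varepsilon g$. Therefore

$$F(x)=\frac{\Gamma\varepsilon x}{\delta+\varepsilon gx}=\frac{\kappa x}{1+(\kappa-1)x},\qquad\kappa=1+\frac{\Delta g}{1-g},\tag{2}$$

is a distribution function on $[0,1]$. We have $\delta\le1/101$ by (1), and $g\le g_{10}\le0.1+9.9\delta\le20/101$ by Lemma 3.3. Thus $\kappa\le5/4$.

> **Algorithm 1: Counting with a random threshold**
>
> 1. Draw $\theta$ from $F$.
> 2. Discard items of value below $1$ without counting them.
> 3. When the $j$-th remaining item arrives, with value $1+\varepsilon x$ at time $t$, accept it if $x\ge\theta$ or $t\ge t_j$.

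### 4.1. Analysis

An intermediate value has two effects. It raises the reward when the counting rule selects it, but it may also clear $\theta$ and block a better item. The next inequality relates these effects.

**Lemma 4.1.** *If $H,H'$ are independent, identically distributed positive integers with finite mean $\mu$, then*

$$\mathbb E\left[\frac{\min(H,H')}{\max(H,H')}\right]\ge\frac1\mu.$$

*Proof.* Let $q=\Pr[H=1]$ and $\bar q=1-q$. We may assume $\bar q>0$. Put $r=\mathbb E[H\mid H\ge2]\ge2$. When $H,H'\ge2$, the ratio is at least $2/(H+H'-2)$. By Jensen's inequality, its expectation is at least

$$q^2+\frac{2q\bar q}r+\frac{\bar q^2}{r-1}.$$

Multiply this by $\mu=q+r\bar q$ and subtract $(q+\bar q)^3=1$. The result is

$$\bar q\left(\frac{(r-1)(r-2)}r\,q^2-\frac{r-2}{r-1}\,q\bar q+\frac{\bar q^2}{r-1}\right).$$

The quadratic form is nonnegative, because $(r-2)^2/(r-1)^2\le4(r-2)/r$. □

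Let the undiscarded values be $1+\varepsilon x_i$, where $x_1\ge\dots\ge x_n\ge0$. Let $X$ be the $x$-value of the accepted item, or $0$ if there is none. For $n\ge2$, define

$$b=\frac{\mathbb E[\nu]-1}{n-1},\qquad a=\frac{1-b}n,\qquad\text{so that }g_n=a+b.$$

**Lemma 4.2.** *Suppose $n\ge2$ and $x_1>0$, and let $\mu=\sum_ix_i/x_1\ge1$. Then*

$$\frac{\mathbb E[X\mid\theta\le x_1]}{x_1}\ge\frac38b+a\mu+\frac{5b}{8\mu}.$$

*Proof.* Condition on $\theta\le x_1$, and call item $i$ *high* if $x_i\ge\theta$. Put $\xi_h=(x_h-x_{h+1})/x_1$, with $x_{n+1}=0$. Then $\xi$ is a distribution on $\{1,\dots,n\}$ with mean $\mu$. Define

$$A_h=\frac{x_1+\dots+x_h}{hx_1}=1-\sum_{\ell<h}\xi_\ell\Big(1-\frac\ell h\Big).$$

The conditional distribution of $\theta/x_1$ has the form (2), with $\kappa$ replaced by $1+(\kappa-1)x_1$. Its density is thus at most $5/4$. So exactly $h$ items are high with probability at most $\frac54\xi_h$.

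Fix $h$ and $\nu$. Since $\nu$ depends only on the sorted arrival times, the order of the items is still uniform. The algorithm accepts a high item if one occurs in the first $\nu$ positions. Otherwise $\nu<n$, and it accepts a low item. Within either class, the accepted item is uniform.

The probability that the first high item occupies position $j$ is nonincreasing in $j$. Hence $\mathbb E[X\mid h,\nu]/x_1$ is concave in $\nu$. It equals $A_n=\mu/n$ at $\nu=1$ and $A_h$ at $\nu=n$. Averaging over $\nu$ gives

$$\mathbb E[X\mid h]/x_1\ge a\mu+bA_h.$$

Averaging over $h$ gives the lower bound

$$a\mu+b-\frac54b\sum_{\ell<h}\xi_\ell\xi_h\Big(1-\frac\ell h\Big).$$

By Lemma 4.1 applied to $\xi$, the sum is at most $\frac12(1-1/\mu)$. □

### 4.2. Optimization

For large $n$, the bound of Lemma 4.2 can fall below $g_n$. We show that it never falls below $g$, by comparing it with a two-point instance that has fewer items.

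**Lemma 4.3.** *If $\delta\le0.01$, $n\ge2$ and $\mu\ge1$, then $W:=\frac38b+a\mu+\frac{5b}{8\mu}\ge g$.*

*Proof.* If $5b/8\le a$, then $W$ is nondecreasing in $\mu\ge1$, so $W\ge a+b=g_n\ge g$. Assume that $5b/8>a$. By the AM–GM inequality,

$$W\ge\frac38b+\sqrt{\frac{5ab}2}=g_n-\frac{D^2}n,\qquad D:=\sqrt{\frac{5nb}8}-\sqrt{1-b}>0.\tag{3}$$

Write $c=c_n\in[0.495,1]$, and set

$$\alpha=\sqrt{c\delta}\le0.1,\qquad\beta=\sqrt{\delta/c}\le0.143,$$

$$p=\Gamma^{n-2},\qquad\rho=\frac1{n-1}\sum_{i=0}^{n-2}\Gamma^i,\qquad s=n\alpha\rho.$$

Note that $\alpha\beta=\delta$ and $1-\Gamma^{n-1}=(n-1)\delta\rho$. We obtain

$$b=\delta+\alpha s,\qquad p\ge1-\beta s,\qquad\sqrt p\le\rho\le\frac{1+p}2.\tag{4}$$

The first relation uses Lemma 3.3, and the last uses AM–GM and convexity. Since $c_k\le c$ for $2\le k\le n$, and $g_1=1$, we also have

$$g\le\delta+\Gamma/k+c(1-\Gamma^{k-1})\qquad(1\le k\le n).\tag{5}$$

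To choose $k$, suppose $0<A\le\delta$ and $An^2\ge1$. Take the least $k\ge1$ with $Ak(k+1)\ge\Gamma$. Then $k\le n$ and $|Ak-\Gamma/k|\le A$, so

$$Ak+\Gamma/k\le\sqrt{4A\Gamma+A^2}\le2\sqrt{A(1-3\delta/4)}.\tag{6}$$

*Case 1: $s\ge2$.* Take $A=\alpha^2$, for which $An^2\ge s^2\ge1$. By (5), (6) and $1-\Gamma^{k-1}\le(k-1)\delta$,

$$g\le2\alpha+(1-c)\delta\le2.019\,\alpha+\tfrac38\delta.$$

Here we used $(5/8-c)\beta\le0.13\cdot0.143<0.019$. By (3) and (4), it suffices to show that

$$\tfrac38s+\sqrt{5ab/2}\,/\alpha\ge2.019.$$

For $s\ge5.4$, the first term is enough. For $2\le s\le5.4$, use $ab=(1-b)b/n\ge(1-b)\alpha^2\rho$. By (4), the left side is at least

$$\tfrac38s+\sqrt{5/2}\,(0.99-0.1s)^{1/2}(1-0.143s)^{1/4}.$$

This function is concave, since both bases are positive and affine and the exponents sum to less than $1$. It exceeds $2.04$ at $s=2$ and $2.025$ at $s=5.4$, which settles the case.

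*Case 2: $s<2$.* By (4), $nb=s(s+\beta)/\rho$, and therefore

$$D\le\bar D(s):=\frac{0.791\,(s+0.072)}{(1-0.143s)^{1/4}}-\sqrt{0.99-0.1s}.$$

The function $\bar D$ is increasing and convex on $[0,2]$, with $\bar D(1.06)<-0.007$ and $\bar D(2)<0.9$. Since $D>0$, we have $s>1.06$. The line $0.985s-1.05$ lies above $\bar D$ at both $1.06$ and $2$, so $D\le0.985s-1.05$.

Take $A=\alpha^2p$ and $z=n\sqrt A$. As $p\ge0.714$,

$$z=\frac{s\sqrt p}\rho\ge\frac{2\sqrt p}{1+p}\,s\ge0.985s\ge D+1.05.$$

In particular, (6) applies. We have $c(\Gamma^{k-1}-\Gamma^{n-1})\ge A(n-k)$, so (5) and (6) yield

$$\begin{aligned}
n(g_n-g)&\ge z^2+\Gamma-2z\sqrt{1-3\delta/4}\\
&=\big(z-\sqrt{1-3\delta/4}\big)^2-\delta/4\\
&\ge(D+0.05)^2-0.0025\ \ge\ D^2.
\end{aligned}$$

Together with (3), this gives $W\ge g$. □

**Theorem 4.1.** *For $1<\Delta\le1.01$, Algorithm 1 is $(1-\delta_\Delta)$-competitive. Hence $\Gamma^*(\Delta)=1-\delta_\Delta$.*

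*Proof.* We have $\mathbb E[X]\ge F(x_1)\,gx_1$. This is immediate if $n=1$ or $x_1=0$, and otherwise follows from Lemmas 4.2 and 4.3. The algorithm always accepts an item when $\theta\le x_1$, and accepts one with probability $\Gamma$ when $\theta>x_1$. By (2),

$$\mathbb E[\mathrm{ALG}]=\Pr[\text{accept}]+\varepsilon\,\mathbb E[X]\ge\Gamma+F(x_1)(\delta+\varepsilon gx_1)=\Gamma(1+\varepsilon x_1)=\Gamma\cdot\mathrm{OPT}.$$

Theorem 3.1 gives the matching upper bound. □

## 5. Consequences for Accurate Predictions

**Theorem 5.1.** *As $\varepsilon\to0$,*

$$\Gamma^*(1+\varepsilon)=1-\varepsilon+(2+o(1))\,\varepsilon^{3/2}.$$

*Moreover, $\Gamma^*$ is not real-analytic on $(1,1+\eta)$ for any $\eta>0$.*

*Proof.* The bound $g\le1/n+n\delta$ gives $g\le(2+o(1))\sqrt\delta$ as $\delta\to0$. By Lemma 3.3, a minimizing $n$ must then satisfy $n\to\infty$ and $n\delta\to0$. For this $n$, the same lemma gives $g_n=(1+o(1))(1/n+n\delta)$. Thus $g=(2+o(1))\sqrt\delta$. Equation (1) and Theorem 4.1 give the expansion.

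Suppose $\Gamma^*$ were analytic on $(1,1+\eta)$, where we may take $\eta\le0.01$. Some fixed $n$ satisfies $\delta_\Delta=(1-1/\Delta)(1-g_n(\delta_\Delta))$ for uncountably many $\Delta$ in this interval. Since $g_n$ is a polynomial, the identity would hold on the whole interval. Then $g(\delta_\Delta)=g_n(\delta_\Delta)\ge1/n$ as $\Delta\to1$, contradicting $g\to0$. □

The adversarial-order optimum is $1/(1+\ln(1+\varepsilon))=1-\varepsilon+O(\varepsilon^2)$. So the $\varepsilon^{3/2}$ term is the leading benefit of random order.

**Time-dependent Thresholds.** An algorithm in the family of Jiang et al. fixes a nonincreasing $f:[0,1]\to[1,\Delta]$. It accepts a best-so-far item at time $t$ if the item's value is at least $f(t)$.

**Theorem 5.2.** *For $\Delta>1$, every such algorithm has ratio at most $1-\delta'$, where $\delta'\in(0,1)$ solves*

$$\delta'=(1-1/\Delta)(1-\delta'+\delta'\ln\delta').$$

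*This bound is $1-\varepsilon+O(\varepsilon^2\log(1/\varepsilon))$ as $\varepsilon=\Delta-1\to0$. It is strictly below $\Gamma^*(\Delta)$ for $1<\Delta\le1.01$.*

*Proof.* Suppose the algorithm is $(1-\delta)$-competitive, where $0<\delta<1$. A single item of value $1$ forces $f=1$ on $(\delta,1]$.

Next take one item of value $\Delta$ and $k$ distinct values in $[1,1+1/k]$; Mahdian et al. (2026) discuss a similar instance. If $\Delta$ arrives at time $t>\delta$ and the best earlier item arrived after $\delta$, the algorithm has already stopped. As $k\to\infty$, the probability of this event tends to

$$\int_\delta^1(1-\delta/t)\,dt=1-\delta+\delta\ln\delta.$$

This expression decreases in $\delta$, so $\delta\ge\delta'$. The expansion follows from the equation for $\delta'$.

For strictness, induction gives $R_j(t)\ge t^j\min(1,\delta/t)$. The inequality is strict for $j=0$ and $t>\delta$. Hence $g_n(\delta)>\delta-\delta\ln\delta$ for all $n$ and $\delta$. Since the infimum defining $g$ is attained, (1) gives $\delta_\Delta<\delta'$. Now apply Theorem 4.1. □

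## 6. Conclusion and Future Directions

We determined the optimal ratio for two-point predictions at every $\Delta$, and for interval predictions at every $\Delta\le1.01$. For wider intervals we have proved only an upper bound, and the exact ratio remains open.

We do not claim that $1.01$ is the largest accuracy at which the bound is tight. Some restriction is necessary, however. The bound never falls below $1/2$, since $g(\delta)\ge\delta$, whereas $\Gamma^*(\Delta)\to1/e$ as $\Delta\to\infty$ (cf. Gravin et al., 2022). The next question is to find the first $\Delta$ at which an intermediate value helps the adversary.

## References

Antoniadis, A., Gouleakis, T., Kleer, P., and Kolev, P. Secretary and online matching problems with machine learned advice. In *NeurIPS*, 2020.

Balkanski, E., Chatzitheodorou, J., Gkatzelis, V., and Yang, D. A unifying LP framework for secretaries with predictions. arXiv:2612.13514, 2026.

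Ball, M. O. and Queyranne, M. Toward robust revenue management: Competitive analysis of online booking. *Operations Research*, 57(4):950–963, 2009.

Dalal, S. R. and Mallows, C. L. Buying with exact confidence. *Annals of Applied Probability*, 2(3):752–765, 1992.

El-Yaniv, R., Fiat, A., Karp, R. M., and Turpin, G. Optimal search and one-way trading online algorithms. *Algorithmica*, 30(1):101–139, 2001.

Gravin, N., Sun, E., and Tang, Z. G. Online ordinal problems: Optimality of comparison-based algorithms and their cardinal complexity. arXiv:2204.01418, 2022.

Jiang, Z., Lu, P., Tang, Z. G., and Zhang, Y. Online selection problems against constrained adversary. In *ICML*, PMLR 139, pp. 5002–5012, 2021.

Mahdian, M., Mao, J., Sun, E., Wang, K., and Wang, Y. Additively competitive secretaries. arXiv:2602.12632, 2026.

Wästlund, J. When only the last one will do. arXiv:1104.3049, 2011.
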